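# A Two-Term Polak–Ribière–Polyak Gradient Projection Method for General Linear Constraints, with an Iteration Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Z. Dai combined Rosen's gradient projection with a two-term Polak–Ribière–Polyak (PRP) direction. For linear equality constraints, a bounded level set and a Lipschitz gradient, Dai proved that the projected gradient has lower limit zero. We extend the method and the theorem to arbitrary polyhedra. The extended method chooses its direction from the exactly active constraints and never projects onto the polyhedron. If the objective is bounded below and its gradient is Lipschitz on the feasible level set, the smallest Karush–Kuhn–Tucker (KKT) residual up to iteration $k$ is square summable in $k$. Hence the residual reaches $\varepsilon$ within $O(\varepsilon^{-2})$ iterations, with constants that depend on the constraint matrices and can be very large. Nondegeneracy, strict complementarity and bounded level sets are not required. For convex objectives, for suitably scaled trial steps, and for Rosen's method itself with the same line search, the residuals of all iterates are square summable.

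## 1. Introduction

We study the problem
$$\min f(x)\quad\text{s.t.}\quad Ax=b,\qquad c_j^Tx\le h_j\quad(j=1,\dots,q),\tag{1}$$
where $f:\mathbb R^n\to\mathbb R$ is continuously differentiable. Let $D$ be the feasible set and $J(x)=\{j:c_j^Tx=h_j\}$ the active set at $x\in D$. For $J\subseteq\{1,\dots,q\}$, put
$$S_J=\{d:Ad=0,\ c_j^Td=0\ (j\in J)\},\qquad T_J=\{d:Ad=0,\ c_j^Td\le0\ (j\in J)\},$$
$$N_J=\Big\{A^T\lambda+\sum_{j\in J}u_jc_j:\ \lambda\text{ arbitrary},\ u_j\ge0\Big\}.$$
Let $P_J$ be the orthogonal projector onto $S_J$. The KKT residual
$$\chi(x)=\operatorname{dist}\big(-\nabla f(x),N_{J(x)}\big)\tag{2}$$
vanishes exactly at KKT points. When $q=0$, it equals $\|P\nabla f(x)\|$ with $P=P_\emptyset$.

For $q=0$, Dai [1] applied Rosen's projection [2] to Cheng's two-term PRP direction [3] and called the result the EMPRP method. The main result [1, Theorem 5] is that
$$\liminf_{k\to\infty}\|P\nabla f(x_k)\|=0\tag{3}$$
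under an Armijo-type line search, a bounded level set and a Lipschitz gradient.

Rosen's method was designed for inequality constraints as well, and these cause a difficulty that is absent from (3). A step may be cut short by a constraint, and the decrease in $f$ can then be arbitrarily small. Wolfe [4] showed that a feasible direction method can jam at a nonstationary point for this reason. The convergence of Rosen's method was settled only in 1989, when Du and Zhang [5] proved that its cluster points are KKT points. Their theorem assumes linearly independent active constraints and gives no rate.

Other methods avoid jamming by treating nearly active constraints as active [6], or by projecting onto the whole polyhedron, as in Calamai and Moré [7] and Hager and Zhang [8]. Gradient steps projected onto $D$ have complexity $O(\varepsilon^{-2})$. Birgin and Martínez [9] obtained complexity bounds for active-set methods that leave a face by solving a subproblem over the polyhedron. These analyses do not cover steps that simply stop at the first constraint they meet.

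For unconstrained conjugate gradient methods, Grippo and Lucidi [10] and Li and Zhou [11] strengthened conclusions of type (3) through the choice of line search. Lipschitz continuity is removed in [12] by enforcing an angle condition. Iteration bounds for methods with restart tests are given in [13, 14].

In this paper we extend EMPRP to (1), in such a way that it is unchanged when $q=0$. For $f$ bounded below on $D$, with Lipschitz gradient on the feasible level set, Theorem 7 replaces (3) by
$$\sum_{k}\ \min_{i\le k}\chi(x_i)^2<\infty\tag{4}$$
on every polyhedron, degenerate or not. To our knowledge, no $O(\varepsilon^{-2})$ bound was known even for Rosen's method on a nondegenerate polyhedron, which is a special case.

The main new tool is Lemma 6. It shows that after a fixed number of consecutive steps cut short by constraints, the residual is at most a constant times the variation of the gradient over those steps. Comparing slopes is an idea from the work of Du and Zhang [5], and related arguments occur for steepest descent paths on polyhedral terrains [15]. We make such a comparison uniform, and independent of nondegeneracy, by rounding the gradient with Hoffman's error bound [16].

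Section 2 states the algorithm and Section 3 proves convergence. Section 4 gives concrete rules for the working set and the stepsize. Section 5 examines the sharpness of the estimates.

## 2. Algorithm and the Feasible Descent Direction

Write $g_k=\nabla f(x_k)$, $J_k=J(x_k)$, $\chi_k=\chi(x_k)$, $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$.

Fix $\kappa\in(0,1]$. At a point with $\chi_k>0$, we choose a working set $I_k\subseteq J_k$ and put $w_k=P_{I_k}g_k$. The choice is *admissible* if one of the following holds:
$$\text{(keep)}\qquad I_k=J_k\quad\text{and}\quad\|w_k\|\ge\kappa\chi_k;\tag{5}$$
$$\text{(release)}\qquad -w_k\in T_{J_k}\quad\text{and}\quad\|w_k-P_{J_k}g_k\|\ge\kappa\chi_k.\tag{6}$$
Several constraints may be released at once. Section 4.1 shows that an admissible choice always exists for $\kappa\le1/\sqrt2$, and that Rosen's rule is admissible at nondegenerate points for a suitable $\kappa$.

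Iteration $k$ is a *continuation* if $k\ge1$ and $I_k=J_k=I_{k-1}$. The search direction is
$$d_k=\begin{cases}-w_k+\beta_k\Big(d_{k-1}-\dfrac{w_k^Td_{k-1}}{\|w_k\|^2}\,w_k\Big)&\text{in a continuation},\\[2mm]-w_k&\text{otherwise}.\end{cases}\tag{7}$$
We allow any coefficient with
$$|\beta_k|\le\frac{\|w_k\|\,\|y_{k-1}\|}{\|w_{k-1}\|^2}.\tag{8}$$
The main examples are $\beta_k^{\rm PRP}=w_k^Ty_{k-1}/\|w_{k-1}\|^2$ and $\beta_k=0$. Put $t_k=\|d_k\|/\|w_k\|$.

**Theorem 1.** *Suppose that $x_k\in D$, $\chi_k>0$, and the working sets are admissible. Then $d_k\in S_{I_k}\cap T_{J_k}$, and*
$$\kappa\chi_k\le\|w_k\|\le\chi_k,\qquad g_k^Td_k=-\|w_k\|^2,\qquad t_k\ge1.\tag{9}$$
*In particular, $d_k$ is a feasible descent direction. In a continuation,*
$$t_k\le1+\frac{\|y_{k-1}\|}{\|w_{k-1}\|}\,t_{k-1},\tag{10}$$
*and otherwise $t_k=1$.*

*Proof.* Since $S_{J_k}\subseteq S_{I_k}$, we have $P_{J_k}w_k=P_{J_k}g_k$, and hence $\|w_k\|\ge\|w_k-P_{J_k}g_k\|$. Thus $\|w_k\|\ge\kappa\chi_k$ under either (5) or (6).

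In both cases $-w_k\in T_{J_k}$, so $v^Tw_k\ge0$ for all $v\in N_{J_k}$. Therefore
$$\|w_k\|^2=g_k^Tw_k\le\|g_k+v\|\,\|w_k\|.$$
Minimizing over $v$ gives $\|w_k\|\le\chi_k$.

The remaining claims are immediate if $d_k=-w_k$. In a continuation, induction gives $d_{k-1}\in S_{I_k}$, so $d_k\in S_{I_k}=S_{J_k}\subseteq T_{J_k}$. The vector multiplying $\beta_k$ in (7) is orthogonal to $w_k$ and has norm at most $\|d_{k-1}\|$. This gives $g_k^Td_k=w_k^Td_k=-\|w_k\|^2$ and $t_k\ge1$. Together with (8), it also gives (10). ∎

**Assumption A.** The function $f$ is bounded below on $D$, and $\nabla f$ is Lipschitz with constant $L$ on $\Omega=\{x\in D:f(x)\le f(x_0)\}$.

This is weaker than the assumption in [1], because $\Omega$ may be unbounded. We write $\Delta=f(x_0)-\inf_Df$.

**Algorithm 2.**

*Step 0.* Choose $x_0\in D$, $\delta\in(0,1/2)$, $\rho\in(0,1)$ and $\tau\in(0,1]$. Set $k=0$.

*Step 1.* If $\chi_k=0$, stop. Otherwise choose an admissible $I_k$ and compute $d_k$ from (7) and (8).

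*Step 2.* Choose a trial step $\bar\alpha_k\ge\tau/t_k^2$, for instance $\bar\alpha_k=1$. With $\min\emptyset=\infty$, compute
$$\alpha_k^{\max}=\min\Big\{\frac{h_j-c_j^Tx_k}{c_j^Td_k}:\ j\notin J_k,\ c_j^Td_k>0\Big\}.$$

*Step 3.* Let $\alpha_k$ be the largest of the numbers $\rho^i\min\{\bar\alpha_k,\alpha_k^{\max}\}$, $i=0,1,\dots$, such that
$$f(x_k+\alpha_kd_k)\le f(x_k)-\delta\alpha_k^2\|d_k\|^2.\tag{11}$$

*Step 4.* Set $x_{k+1}=x_k+\alpha_kd_k$, increase $k$ by one, and return to Step 1.

By Theorem 1, Step 3 terminates with $\alpha_k>0$ and $x_{k+1}\in D$. If $q=0$, $\beta_k=\beta_k^{\rm PRP}$ and $\bar\alpha_k=1$, the iterates are exactly those of [1, Algorithm 2], and we may take $\kappa=\tau=1$.

Call iteration $k$ *blocked* if $\alpha_k=\alpha_k^{\max}$, and *free* otherwise. After a blocked iteration, $J_{k+1}$ contains an index outside $J_k$. Hence *an iteration that follows a blocked one is never a continuation*.

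## 3. Global Convergence

We state the results for an infinite sequence of iterates. If the algorithm stops, it does so at a KKT point, and the estimates hold up to that index. Summing (11) gives
$$\delta\sum_{i=k}^{l-1}\|s_i\|^2\le f(x_k)-f(x_l)\le\Delta\qquad(k<l).\tag{12}$$
Put $m_k=\min_{i\le k}\chi_i$. The first two lemmas treat the free iterations.

**Lemma 3.** *Let Assumption A hold, and put $B=\max\{1/\tau,(L/2+\delta)/\rho\}$. Every free iteration satisfies*
$$\|w_k\|\le Bt_k\|s_k\|.\tag{13}$$

*Proof.* We first show that (11) holds for every stepsize $\alpha$ with
$$0<\alpha\le\min\Big\{\alpha_k^{\max},\frac1{(L/2+\delta)t_k^2}\Big\}.$$
Let $a$ be the largest number in $[0,\alpha]$ such that the segment from $x_k$ to $x_k+ad_k$ lies in $\Omega$. Since $d_k$ is a feasible descent direction, $a>0$. Lipschitz continuity on this segment gives
$$f(x_k+ad_k)\le f(x_k)-a\|w_k\|^2+\tfrac L2a^2\|d_k\|^2\le f(x_k)-\delta a^2\|d_k\|^2<f(x_0).$$
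If $a<\alpha$, the segment could be extended within $\Omega$ by continuity. Thus $a=\alpha$, and $\alpha$ satisfies (11).

In a free iteration, either $\alpha_k=\bar\alpha_k$, or the stepsize $\alpha_k/\rho\le\alpha_k^{\max}$ was rejected. In both cases $\alpha_k\ge1/(Bt_k^2)$, which is (13). ∎

**Lemma 4.** *Under Assumption A,*
$$\sum_{k\ \mathrm{free}}m_k^2\le\frac{\mathrm e\,(B+L)^2}{\kappa^2}\,\frac\Delta\delta.\tag{14}$$

*Proof.* Let $k_1<k_2<\cdots$ be the free iterations, and put $\xi_j=(B+L)\|s_{k_j}\|/\|w_{k_j}\|$. By (13),
$$\xi_jt_{k_j}\ge1+\frac{L\|s_{k_j}\|}{\|w_{k_j}\|}\,t_{k_j}\ge1.\tag{15}$$
If $k_{j+1}$ is a continuation, the preceding iteration is free and so equals $k_j$. Then (10) and (15) give $t_{k_{j+1}}\le\xi_jt_{k_j}$. Otherwise $t_{k_{j+1}}=1$, and the same inequality holds. Also $t_{k_1}=1$, because $k_1$ cannot be a continuation. Consequently
$$1\le\xi_jt_{k_j}\le\xi_1\cdots\xi_j.$$
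Using (9), we obtain
$$\kappa^2m_{k_j}^2\le\Big(\prod_{i=1}^j\|w_{k_i}\|^2\Big)^{1/j}\le(B+L)^2\Big(\prod_{i=1}^j\|s_{k_i}\|^2\Big)^{1/j}.$$
Carleman's inequality [17] states that $\sum_j(a_1\cdots a_j)^{1/j}\le\mathrm e\sum_ja_j$ for nonnegative $a_j$. Applying it with (12) proves (14). ∎

Blocked steps have no lower bound like (13). To handle them, we replace a group of nearby gradients by one vector for which certain approximate relations hold exactly.

**Lemma 5.** *Let $\mathcal K$ be a finite family of polyhedral cones in $\mathbb R^n$, and let $R>0$. There is $H\ge1$ with the following property. For all $g\in\mathbb R^n$ and $\eta\ge0$, there are $\hat g$ and $\hat\eta$ such that*
$$\|g-\hat g\|+\eta\le\hat\eta\le H\eta,$$
*and every $K\in\mathcal K$ with $\operatorname{dist}(\hat g,K)\le R\hat\eta$ contains $\hat g$.*

*Proof.* Hoffman's theorem [16] bounds the distance to the solution set of a consistent system of linear inequalities by a constant times the largest violation. All our cones contain $0$. Hence there is $\Gamma>0$ such that
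$$\operatorname{dist}\Big(z,\bigcap_{K\in\mathcal K'}K\Big)\le\Gamma\max_{K\in\mathcal K'}\operatorname{dist}(z,K)$$
for all $z$ and all nonempty $\mathcal K'\subseteq\mathcal K$.

Start with $(\hat g,\hat\eta)=(g,\eta)$. Suppose that some $K\in\mathcal K$ satisfies $0<\operatorname{dist}(\hat g,K)\le R\hat\eta$. Replace $\hat g$ by its projection onto the intersection of $K$ with all members of $\mathcal K$ that already contain $\hat g$. This moves $\hat g$ by at most $\Gamma R\hat\eta$. Then multiply $\hat\eta$ by $1+\Gamma R$.

This operation preserves $\|g-\hat g\|+\eta\le\hat\eta$ and increases the number of cones containing $\hat g$. It can therefore be performed at most $|\mathcal K|$ times, and $H=(1+\Gamma R)^{|\mathcal K|}$ suffices. ∎

From now on, $\mathcal K$ consists of the cones
$$-N_J,\qquad\ker P_J,\qquad\ker(P_I-P_J)\qquad(I,J\subseteq\{1,\dots,q\}).$$
Let $\sigma\in(0,1]$ be a lower bound for the nonzero singular values of all matrices $P_I-P_J$, and take $R=\max\{2/\sigma,1+1/\kappa\}$. The resulting constant $H$ depends only on $A$, the vectors $c_j$ and $\kappa$. Finally, put
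$$M=2^{2^q},\qquad\eta_k=\max_{k-M\le i\le k}\|g_i-g_k\|\quad(k\ge M).$$
The next lemma does not use Assumption A.

**Lemma 6.** *Let $k\ge M$.*

*(i) For every $i$ with $k-M\le i<k$, we have $\chi_k\le H\max\{\eta_k,\|w_i\|\}$.*

*(ii) If iterations $k-M,\dots,k-1$ are all blocked, then $\chi_k\le H\eta_k$.*

*Proof.* Apply Lemma 5 to $g=g_k$, with $\eta=\max\{\eta_k,\|w_i\|\}$ for (i) and $\eta=\eta_k$ for (ii). Then $\|g_l-\hat g\|\le\hat\eta$ for $k-M\le l\le k$. By the choice of $\mathcal K$ and $R$, for all $I$ and $J$,
$$\operatorname{dist}(-\hat g,N_J)\le(1+1/\kappa)\hat\eta\ \Longrightarrow\ -\hat g\in N_J,\tag{16}$$
$$\|P_J\hat g\|\le2\hat\eta\ \Longrightarrow\ P_J\hat g=0,\tag{17}$$
$$\|P_I\hat g-P_J\hat g\|\le2\hat\eta\ \Longrightarrow\ P_I\hat g=P_J\hat g.\tag{18}$$

Call an index $l\in[k-M,k]$ *settled* if $-\hat g\in N_{J_l}$. A settled index satisfies $\chi_l\le\hat\eta\le H\eta$, so it suffices to show that $k$ is settled. In the other direction, (16) shows that
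$$\kappa\chi_l\le\hat\eta\ \Longrightarrow\ l\text{ is settled}.\tag{19}$$

*Step 1: if $l<k$ is settled, then so is $l+1$.* In a keep iteration $J_{l+1}\supseteq J_l$, and the claim is clear. In a release iteration $d_l=-w_l$. Put
$$I'=\{j\in J_l:c_j^Tw_l=0\},$$
so that $I'\subseteq J_{l+1}$. Since $w_l\in S_{I'}\subseteq S_{I_l}$, we have $P_{I'}g_l=w_l$. By (9), $\|w_l\|\le\chi_l\le\hat\eta$, and so $\|P_{I'}\hat g\|\le2\hat\eta$. Now (17) gives $P_{I'}\hat g=0$, whence $\hat g^Tw_l=0$.

Write $-\hat g=A^T\lambda+\sum_{j\in J_l}u_jc_j$ with $u_j\ge0$. Then $\sum_ju_jc_j^Tw_l=0$. Because $-w_l\in T_{J_l}$, we have $c_j^Tw_l>0$ for $j\in J_l\setminus I'$, so $u_j=0$ for these $j$. Thus $-\hat g\in N_{I'}\subseteq N_{J_{l+1}}$, as claimed.

In case (i), $\kappa\chi_i\le\|w_i\|\le\hat\eta$. So $i$ is settled by (19), and (i) follows from Step 1.

For (ii), suppose that $k$ is not settled. By Step 1, no index in $[k-M,k]$ is settled. Define the slope $\nu(J)=\|P_J\hat g\|$.

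*Step 2: for $k-M\le l<k$ we have $\nu(I_l)\ge\nu(J_l)$, strictly in a release iteration.* The matrix $Q=P_{I_l}-P_{J_l}$ is an orthogonal projector, and
$$\nu(I_l)^2=\nu(J_l)^2+\|Q\hat g\|^2.$$
In a release iteration, (6) and (19) give $\|Qg_l\|\ge\kappa\chi_l>\hat\eta$. Hence $Q\hat g\ne0$.

*Step 3: if $k-M<a<a'\le k$ and $J_a=J_{a'}$, then $\nu(J_l)<\nu(J_a)$ for some $l$ with $a<l<a'$.* Put $J=J_a$, and suppose instead that $\nu(J_l)\ge\nu(J)$ for $a\le l<a'$. Each of these iterations follows a blocked one, so $d_l=-w_l$. The vector $z=\hat g-P_J\hat g$ is orthogonal to $S_J$, and $x_{a'}-x_a\in S_J$. Therefore
$$\sum_{l=a}^{a'-1}\alpha_l\,z^Tw_l=0.\tag{20}$$
Fix $l$ in this sum, and put $v=P_{I_l}\hat g$ and $p=P_J\hat g$. Then
$$z^Tv=\|v\|^2-p^Tv=\tfrac12\big(\|v\|^2-\|p\|^2\big)+\tfrac12\|v-p\|^2,\qquad P_{I_l}z=P_{I_l}(v-p).$$
Since $w_l=v+P_{I_l}(g_l-\hat g)$, it follows that
$$z^Tw_l\ge\tfrac12\big(\nu(I_l)^2-\nu(J)^2\big)+\|v-p\|\Big(\tfrac12\|v-p\|-\hat\eta\Big).$$
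By (18), either $v=p$ or $\|v-p\|>2\hat\eta$, so the last term is nonnegative. By Step 2, the first term on the right is nonnegative, and it is positive in a release iteration.

At least one of the iterations $a,\dots,a'-1$ is a release, because a blocked keep iteration strictly enlarges the active set. Since every $\alpha_l$ is positive, the sum in (20) is positive. This contradiction proves Step 3.

*Step 4: counting.* Consider a finite sequence of sets in which any two equal terms have a term of smaller slope between them. If it has at most $r$ distinct terms, its length is at most $2^r-1$. Indeed, a term of least slope occurs only once. The parts before and after it have the same property and at most $r-1$ distinct terms, so the bound follows by induction.

By Step 3, the sequence $J_{k-M+1},\dots,J_k$ has this property. It has at most $2^q$ distinct terms, but its length is $M=2^{2^q}$. This contradiction proves (ii). ∎

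We can now prove the main result.

**Theorem 7.** *Let Assumption A hold, and let $\{x_k\}$ be generated by Algorithm 2.*

*(i) We have*
$$\sum_{k\ge M}\ \min_{i\le k}\chi_i^2\le C_1\Delta,\qquad C_1=\frac1\delta\Big(\frac{\mathrm eM(B+L)^2}{\kappa^2}+M^2H^2L^2\Big).\tag{21}$$
*Consequently $\min_{i\le k}\chi_i=o(k^{-1/2})$ and $\liminf_k\chi_k=0$. For every $\varepsilon>0$, some $k\le M+C_1\Delta\varepsilon^{-2}$ satisfies $\chi_k\le\varepsilon$.*

*(ii) If in addition $t_k\le\bar t$ for all $k$, then*
$$\chi_k^2\le C_2\big(f(x_{k-M})-f(x_k)\big)\quad(k\ge M),\qquad C_2=\frac{MH^2\max\{L,B\bar t\}^2}{\delta}.\tag{22}$$
*Consequently $\sum_{k\ge M}\chi_k^2\le MC_2\Delta$, and every cluster point of $\{x_k\}$ is a KKT point.*

*Proof.* For $k\ge M$, put $\ell_k=\sum_{i=k-M}^{k-1}\|s_i\|$. The Cauchy–Schwarz inequality and (12) give
$$\eta_k\le L\ell_k,\qquad\ell_k^2\le\frac M\delta\big(f(x_{k-M})-f(x_k)\big),\qquad\sum_{k\ge M}\ell_k^2\le\frac{M^2\Delta}\delta.\tag{23}$$

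(i) If some iteration $i\in[k-M,k-1]$ is free, we use $m_k\le m_i$. Each free $i$ is used for at most $M$ values of $k$. If there is no such $i$, Lemma 6(ii) gives $m_k\le HL\ell_k$. Thus
$$\sum_{k\ge M}m_k^2\le M\sum_{i\ \mathrm{free}}m_i^2+H^2L^2\sum_{k\ge M}\ell_k^2,$$
and (21) follows from (14) and (23).

The sequence $m_k^2$ is nonincreasing and summable. Hence $km_k^2\to0$, and $(k-M+1)m_k^2\le C_1\Delta$ for $k\ge M$, which gives the iteration bound. Since every $\chi_k$ is positive, $m_k\to0$ implies $\liminf_k\chi_k=0$.

(ii) If some iteration $i\in[k-M,k-1]$ is free, then $\|w_i\|\le B\bar t\,\ell_k$ by (13), and we apply Lemma 6(i). Otherwise we apply Lemma 6(ii). In both cases $\chi_k\le H\max\{L,B\bar t\}\ell_k$. Now (23) gives (22) and the bound on the sum.

If a subsequence converges to $x^*$, then $J_k\subseteq J(x^*)$ for its large indices. Along it, $\chi(x^*)\le\chi_k+\|g_k-\nabla f(x^*)\|\to0$. ∎

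When $q=0$, every iteration is free. For the method of [1], Lemma 4 then gives a bound that depends on neither $n$ nor $A$:
$$\sum_{k\ge0}\ \min_{i\le k}\|Pg_i\|^2\le\mathrm e\,(B+L)^2\Delta/\delta.$$

If the level set is bounded, as in [1], the qualitative conclusions need no Lipschitz condition.

**Theorem 8.** *Let $f$ be continuously differentiable and $\Omega$ bounded. Then $\liminf_k\chi_k=0$. If $\{t_k\}$ is bounded, then $\chi_k\to0$.*

*Proof.* Since $\Omega$ is compact, (12) gives $s_k\to0$. Uniform continuity of $\nabla f$ on bounded sets gives $y_k\to0$ and $\eta_k\to0$.

Suppose first that $\{t_k\}$ is bounded, and consider a free iteration. If $\alpha_k=\bar\alpha_k$, then $\|w_k\|\le t_k\|s_k\|/\tau$. Otherwise the point $x_k+s_k/\rho$ was rejected. By the mean value theorem and (9), some $\zeta_k$ between $x_k$ and that point satisfies
$$\|w_k\|/t_k\le\|\nabla f(\zeta_k)-g_k\|+\delta\|s_k\|/\rho.$$
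Thus $w_k\to0$ along the free iterations, if there are infinitely many. The two parts of Lemma 6 now give $\chi_k\to0$.

In general, suppose that $\liminf_k\chi_k>0$. Then $\inf_k\|w_k\|>0$, and Theorem 1 gives $t_k\le1+t_{k-1}/2$ for large $k$. So $\{t_k\}$ is bounded and $\chi_k\to0$, a contradiction. ∎

## 4. Choices in Algorithm 2

### 4.1. Choosing the Working Set

We omit the index $k$ and assume $\chi>0$.

*Rosen's rule* [2, 5]. Suppose that the rows of $A$ and the vectors $c_j$, $j\in J$, are linearly independent. Define multipliers by
$$g+A^T\lambda+\sum_{j\in J}u_jc_j=P_Jg,\tag{24}$$
and let $\mu$ be the largest of $0$ and the numbers $-u_j$. Fix $\theta>0$. If $\|P_Jg\|\ge\theta\mu$, take $I=J$. Otherwise take $I=J\setminus\{r\}$, where $u_r=-\mu$.

*The cone rule.* This rule applies at every feasible point. Its test is of the kind used for boxes by Friedlander and Martínez [18]. Let $v$ be the projection of $-g$ onto $T_J$, which is found by nonnegative least squares on the active constraints. If $\|P_Jg\|\ge\|v\|/\sqrt2$, take $I=J$. Otherwise take $I=\{j\in J:c_j^Tv=0\}$.

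**Proposition 9.** *The cone rule is admissible with $\kappa=1/\sqrt2$. Wherever it is defined, Rosen's rule is admissible with*
$$\kappa=\frac{\min\{\theta,\sigma_0\}}{\theta+\bar c}.$$
*Here $\bar c=\sum_{j=1}^q\|c_j\|$, and $\sigma_0>0$ is a lower bound for the nonzero numbers among the $\|P_Ic_j\|$.*

*Proof.* The cones $T_J$ and $N_J$ are polar to each other, so $\|v\|=\chi$. This gives (5) in the first case of the cone rule. In the second case, all points of $S_I$ near $v$ belong to $T_J$. Thus $v$ minimizes $\|d+g\|$ over $d\in S_I$ locally, and hence globally. It follows that $-w=v\in T_J$ and
$$\|w-P_Jg\|^2=\chi^2-\|P_Jg\|^2>\chi^2/2.$$

For Rosen's rule, replacing the negative multipliers in (24) by zero shows that $\chi\le\|P_Jg\|+\bar c\mu$. If $I=J$, then $\chi\le(1+\bar c/\theta)\|P_Jg\|$, which gives (5).

Otherwise $\chi\le(\theta+\bar c)\mu$. Applying $P_I$ to (24) gives $w=P_Jg+\mu P_Ic_r$, and $P_Ic_r\ne0$ by linear independence. Hence $c_r^Tw=\mu\|P_Ic_r\|^2>0$, so $-w\in T_J$. Also $\|w-P_Jg\|\ge\mu\sigma_0$, which gives (6). ∎

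One may therefore use Rosen's rule at nondegenerate points and the cone rule elsewhere, with the smaller value of $\kappa$. On a nondegenerate polyhedron, Rosen's rule with $\beta_k=0$ is Rosen's method with the line search (11).

### 4.2. Choosing the Stepsize

Theorem 7(ii) requires a bound on $t_k$. This bound is automatic in three cases. The scaling in (b) follows Grippo and Lucidi [10].

**Proposition 10.** *Under Assumption A, Theorem 7(ii) applies in each of the following cases:*

*(a) $\beta_k=0$ for all $k$, with $\bar t=1$;*

*(b) $\bar\alpha_k\le\tau'/t_k^2$ for all $k$ and some constant $\tau'$, with $\bar t=1+L\tau'$;*

*(c) $f$ is convex on $D$, with $\bar t=1+L/\delta$.*

*Proof.* Case (a) is clear. Theorem 1 gives $t_{k+1}\le1+L\alpha_kt_k^2$, which proves (b). In case (c), convexity and (11) give
$$\delta\alpha_k^2\|d_k\|^2\le f(x_k)-f(x_{k+1})\le\alpha_k\|w_k\|^2.$$
Thus $\alpha_kt_k^2\le1/\delta$. ∎

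**Corollary 11.** *Let Assumption A hold, let $f$ be convex on $D$, and put $E_k=f(x_k)-\inf_Df$. If $\Omega$ is bounded, then $E_k=O(1/k)$. If $f$ is strongly convex on $D$ with modulus $\gamma$, then*
$$E_k\le(1+2\gamma/C_2)^{-\lfloor k/M\rfloor}E_0.$$

*Proof.* In either case a minimizer $x^*\in\Omega$ exists. Since $x^*-x_k\in T_{J_k}$, we have $g_k^T(x_k-x^*)\le\chi_k\|x_k-x^*\|$.

If $\Omega$ has diameter $r_0$, convexity and (22) give $E_k^2\le r_0^2C_2(E_{k-M}-E_k)$. Considering separately the cases $E_k\le E_{k-M}/2$ and $E_k>E_{k-M}/2$, we find
$$\frac1{E_k}-\frac1{E_{k-M}}\ge\min\Big\{\frac1{E_0},\frac1{2r_0^2C_2}\Big\}.$$
This proves the first claim.

Strong convexity gives $E_k\le\chi_k\|x_k-x^*\|-\frac\gamma2\|x_k-x^*\|^2\le\chi_k^2/(2\gamma)$. By (22), $(1+2\gamma/C_2)E_k\le E_{k-M}$, which proves the second. ∎

These rates do not require the active set to become constant.

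## 5. Examples

**Example 1 (the summability in Theorem 7 is sharp).** We use one-dimensional interpolation in the manner of [19]. Let $\{a_k\}$ be any positive, nonincreasing, square summable sequence. Take $D=\mathbb R$, $x_0=0$ and $x_{k+1}=x_k+a_k$. Define $f'(x_k)=-a_k$ and interpolate linearly. Extend $f'$ by $-a_0$ to the left of $0$, and by zero from $\lim x_k$ onward if this limit is finite.

Then $f'$ is Lipschitz with constant $1$, and
$$\tfrac12a_k^2\le f(x_k)-f(x_{k+1})\le a_k^2.$$
So Assumption A holds. In one dimension (7) gives $d_k=-g_k$, and the trial step $\bar\alpha_k=1$ satisfies (11). Algorithm 2 therefore generates $\{x_k\}$, with $m_k=\chi_k=a_k$. Under Assumption A, no decay of $m_k$ beyond (4) can be guaranteed.

**Example 2 ($M$ cannot be polynomial in $q$).** Let $f$ be linear, and start at a vertex of a nondegenerate polytope. The multipliers in (24) are the reduced costs of the nonbasic slack variables. Hence Rosen's rule selects the same edge as Dantzig's simplex rule. If the right-hand sides are scaled down enough, every iteration with $\bar\alpha_k=1$ is blocked, and Algorithm 2 follows the simplex path.

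On the Klee–Minty cube [20], with $q=2n$, this path has $2^n-1$ edges. The gradient is constant, so Lemma 6(ii) would be false for any $M<2^{q/2}-1$.

**Example 3 (polynomial constants for boxes).** Let $D$ be a box with nonempty interior, described by its bounds. Then Theorem 7(i) holds with $M=(n+1)^2+1$ and $H=\sqrt n/\kappa$.

The proof of that part uses Lemma 6 only to obtain $m_k\le HL\ell_k$ when iterations $k-M,\dots,k-1$ are blocked. Suppose that this inequality fails. In the last $(n+1)^2$ of these iterations $d_i=-w_i$, and each coordinate of $w_i$ is either zero or the corresponding coordinate of $g_i$.

By (6), each release among them moves off its bound some coordinate whose partial derivative exceeds $L\ell_k$ in absolute value. That derivative has constant sign at $x_{k-M},\dots,x_k$. The coordinate therefore moves monotonically during the last $(n+1)^2$ iterations and leaves a bound only once. So there are at most $n$ releases.

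Each blocked keep iteration fixes another coordinate, so at most $n$ of these occur in a row. The total is at most $n+n(n+1)<(n+1)^2$, a contradiction.

## 6. Conclusions

The convergence theorem of [1] extends from affine sets to all polyhedra. Under Assumption A, its conclusion improves to the sharp summability statement (4) and an $O(\varepsilon^{-2})$ iteration bound. The same analysis gives rates for Rosen's method with the line search (11), and the cone rule removes the need for nondegeneracy.

Two limitations remain. For nonconvex $f$, with the PRP coefficient and unit trial steps, we control the best residual so far and do not claim that $\chi_k\to0$. Also, our general value of $M$ is doubly exponential in $q$, while Example 2 gives only a singly exponential lower bound.
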